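# Nearly Universal Learning Curves for Regular Noiseless Problems, and the Asymptotic Inadmissibility of Maximal Margin Hyperplanes

Claude

*Autonomous unpublished manuscript*

Technical Report

## Abstract

Tong and Koller justified the maximal margin hyperplane as the best fit to a Parzen windows Bayes classifier whose smoothing parameter tends to zero. We ask whether it is also Bayes optimal in test error, and what the optimal error is. Labels are noiseless, and the sample size $n$ tends to infinity with the problem fixed.

For every smooth $d$-parameter family of classifiers and every regular target, we show that the Bayes optimal classifier has error asymptotic to $\kappa/n$, where $0.392\,d\le\kappa\le d/2$. The upper constant is sharp, and no learner improves on $\kappa$ on a set of regular targets of positive volume. For hyperplanes in $\mathbb R^d$, this covers every input density with bounded support and almost every hyperplane that cuts it.

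On all such hyperplane problems with $d\ge2$, one rule built on a Parzen density estimate has a strictly smaller error constant than the maximal margin hyperplane. For some densities, reducing the smoothing parameter to zero multiplies the error by nearly $2-1/d$.

## 1 Introduction

On $n$ separable examples in $\mathbb R^d$, the maximal margin hyperplane has expected error at most $(d+1)/(n+1)$ [20]. Its worst-case performance is now known up to constant factors [6, 9]. Tong and Koller [18] gave a justification of a different kind. They estimated the class densities by Parzen windows, scored hyperplanes by their fit to the resulting Bayes classifier, and recovered the maximal margin hyperplane as the smoothing parameter tends to zero. They asked whether zero is the best smoothing parameter, and what happens in other hypothesis spaces.

Their theorem compares decision boundaries on one training set. To compare test errors, we need the learning curve of a Bayes optimal classifier on each given distribution, including its leading constant.

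For spherical inputs in high dimension, statistical mechanics predicts about $0.44\,d/n$ for the Bayes optimal classifier [15] and $0.50\,d/n$ for the maximal margin hyperplane [16]. Rigorous lower bounds of order $d/n$ are known for specially built distributions [3] and for log-concave ones [4]. Amari [1], following [2], found that the *logarithmic* loss behaves as $d/n$ in every regular noiseless model. Together with an inequality of Haussler, Kearns and Schapire [10], this bounds the classification error by about $0.72\,d/n$. It gives no lower bound of the same order, because a prediction can have entropy much larger than its probability of error.

We show that the classification error is nevertheless nearly universal. Our results are for noiseless labels and $n\to\infty$.

- At every regular target (Definition 2.1) of every smooth $d$-parameter family, the Bayes optimal classifier has asymptotic error between $0.392\,d/n$ and $d/(2n)$. So does the centroid of the version space. No learner beats the Bayes constant on a set of regular targets of positive volume (Theorem 6.3).
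- For hyperplanes with $d\ge2$, we fit a hyperplane to the posterior Bayes classifier, using a score weighted by a Parzen estimate. This rule strictly beats the maximal margin hyperplane for every density with bounded support and almost every target that cuts it (Theorem 7.3). This is the sense in which the latter is asymptotically inadmissible.
- For $d\ge2$ there are densities on which the maximal margin constant is at least nearly $d-\frac12$, while a positive smoothing parameter nearly attains the optimum, which is nearly $d/2$ (Theorem 7.4).

Throughout, we integrate the pointwise score of [18], as its authors did in [19], instead of maximizing it along the boundary.

Several of our ingredients are known. Poisson limits, and the efficiency of Bayes estimators in them, are classical for models with discontinuities [13, 7, 12]. Lemma 5.3 is the limiting form of Amari's theorem. The centroid rule is the Bayes point of [21, 11], and Gilad-Bachrach *et al.* [8] used log-concavity to bound its error by $e-1$ times the Bayes error. Our new step is to compare error with entropy *after integrating over parallel cuts of the version space*. Convexity then bounds their ratio on both sides.

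## 2 The Setting

The input $X$ has a fixed distribution on a compact space. The parameter space $\Theta$ is a compact smooth $d$-dimensional submanifold of a Euclidean space, possibly with boundary. The classifiers are $h_\theta(x)=\operatorname{sign}f(\theta,x)$, where $f$ and its derivative in $\theta$ are jointly continuous. We call this a *smooth family*.

A target $\theta^*$ in the interior of $\Theta$ labels independent inputs by $y_i=h_{\theta^*}(X_i)$, $i=1,\dots,n$. We write $\operatorname{err}(h)=P(h(X)\ne h_{\theta^*}(X))$. A learning rule *has constant $\kappa$* if $n\,E\operatorname{err}\to\kappa$.

Fix a chart $u\mapsto\theta(u)$ with $\theta(0)=\theta^*$, and put
$$S=f(\theta^*,X),\qquad V=\nabla_u f(\theta(u),X)\big|_{u=0}\in\mathbb R^d .$$
Then $V$ is bounded, and uniformly in the input,
$$f(\theta(u),X)=S+u\cdot V+o(|u|). \tag{1}$$

**Definition 2.1** *The target is* regular *if $P(S=0)=0$ and the following hold.*

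*(R1) There is a finite measure $\nu$ on $\mathbb R^d$, not concentrated on a proper linear subspace, such that for each continuous $g$ and each sign $y$,*
$$\varepsilon^{-1}E\big[g(V)\,1\{0<yS\le\varepsilon\}\big]\to\int g\,d\nu\quad\text{as }\varepsilon\downarrow0 .$$

*(R2) For every $\theta\neq\theta^*$ we have $P(f(\theta,X)\,S<0)>0$.*

Thus the inputs have a density across the true boundary, and the parameter is identifiable, both globally and to first order. Below, $c$ and $C$ denote positive constants that may depend on the problem but not on $n$. By (R1),
$$P(|S|\le\varepsilon)\le C\varepsilon\quad\text{for all }\varepsilon>0. \tag{2}$$

**Definition 2.2** *The* version space *is $W_n=\{\theta: y_if(\theta,X_i)\ge0\text{ for all }i\}$. The* posterior *is the prior conditioned on all these inequalities being strict. The prior is uniform on $\Theta$ unless stated otherwise. Let $P_n(y|x)$ be the posterior probability that $h_\theta(x)=y$.*

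- *The* Bayes optimal classifier *predicts the label with the larger $P_n(y|x)$.*
- *The* Gibbs rule *draws $\theta$ from the posterior.*
- *The* centroid rule *takes a point of $\Theta$ nearest to the posterior mean.*

If the conditioning event has prior mass zero, we use any point of $W_n$. All ties are broken measurably.

For hyperplanes the inputs lie in a bounded subset of $\mathbb R^d$. We take $\Theta=\{(w,b):|w|=1,\ |b|\le B\}$ with $B$ large, and $f=w\cdot x+b$. Given a target, we write inputs as $(s,z)$. Here $s$ is the signed distance to the target, and $z\in\mathbb R^{d-1}$ gives orthonormal coordinates along it.

**Definition 2.3** *Let the inputs have a density $p$. A hyperplane* cuts $p$ *if $\int p(0,z)\,dz>0$. It is* typical *if, in addition, this integral is finite and*
$$\frac1\varepsilon\int_{-\varepsilon}^{\varepsilon}\int|p(s,z)-p(0,z)|\,dz\,ds\to0\quad\text{as }\varepsilon\downarrow0 .$$

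**Lemma 2.4** *Let $p$ be any density with bounded support. For each direction and almost every offset, a hyperplane that cuts $p$ is typical. A typical hyperplane is regular, and its measure $\nu$ gives mass zero to every proper linear subspace.*

Proof. The first claim is the Lebesgue differentiation theorem for the $L^1$-valued function $s\mapsto p(s,\cdot)$.

Use the chart in which $\theta(u)$ is the hyperplane $s+u\cdot(1,z)=0$. Then $S=s$ and $V=(1,z)$. So (R1) holds, with $\nu$ the image of $p(0,z)\,dz$ under $z\mapsto(1,z)$. This measure vanishes on proper subspaces.

Every $f(\theta,\cdot)$ has the form $aS+u\cdot V$. If $u\ne0$, then by (R1) there is positive probability that $S$ and $u\cdot V$ have opposite signs and $|aS|<|u\cdot V|$. If $u=0$ and $\theta\ne\theta^*$, then $a=-1$. In both cases (R2) holds. □

The pointwise score of [18] is the input density times the absolute difference of the two class probabilities. It can be formed from Parzen class probabilities or from posterior ones.

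**Definition 2.5** *Each of the following rules selects a hyperplane in $W_n$.*

- *The* maximal margin hyperplane *maximizes $\min_i y_if(\theta,X_i)$.*
- *The* plug-in hyperplane *with smoothing parameter $\sigma$ minimizes $\sum_i\Phi(-y_if(\theta,X_i)/\sigma)$, where $\Phi$ is the standard normal distribution function.*
- *Let $\hat p$ be the Gaussian Parzen estimate of the input density, with smoothing parameter $n^{-1/3}$. The* best-fit hyperplane *minimizes the integral of $\hat p(x)\,|P_n(+|x)-P_n(-|x)|$ over the region where it disagrees with the Bayes optimal classifier.*

The plug-in criterion is $n$ times the error under the Parzen estimates of the two classes, as in [19]. That error differs from the integrated score of [18] by a term that does not depend on $\theta$.

## 3 Proof Outline

We argue in four steps.

1. Magnified by $n$, the version space converges to a random convex polytope, and each error constant becomes an average over this polytope.
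2. The target is uniformly distributed in the polytope. Error constants are therefore integrals of mean deviations of its one-dimensional marginals. The corresponding integral of entropies equals $d$.
3. The marginals are log-concave. For such laws we bound the ratio of mean deviation to integrated entropy from both sides.
4. The maximal margin hyperplane ignores examples that cut the version space but lie outside the margin. We show that this always costs something, and that it can cost a factor of nearly $2-1/d$.

In Sections 4 and 5 the target is regular.

## 4 What does the version space converge to?

**Definition 4.1** *Let $\Pi=\{(s_i,v_i)\}$ be a Poisson process on $\mathbb R\times\mathbb R^d$ with intensity $ds\otimes\nu$. Define*
$$m_i(t)=\operatorname{sign}(s_i)(s_i+t\cdot v_i),\qquad K=\{t: m_i(t)\ge0\text{ for all }i\},\qquad\|t\|=\int|t\cdot v|\,d\nu(v).$$

By (R1), $\|\cdot\|$ is a norm. Since $\nu$ has bounded support, only finitely many constraints matter on a bounded set. Also $K$ contains a ball about $0$ of radius $c\min_i|s_i|$. We write $|K|$ for its volume, and put $\rho_n=n\sup_{\theta\in W_n}|\theta-\theta^*|$.

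**Lemma 4.2** *We have $P(\rho_n>r)\le Ce^{-cr}$ for all $n$ and $r$. The same bound holds for $\sup_{t\in K}|t|$.*

Proof. For each unit vector $e$, some $v$ in the support of $\nu$ has $e\cdot v\neq0$. By compactness there are $c_0>0$ and finitely many open sets $U_j$ with $\nu(U_j)>0$ that have the following property. For every unit $e$ there are an index $j$ and a sign $y$ such that $y\,e\cdot v\le-2c_0$ on $U_j$.

Choose $r_0$ so small that the remainder in (1) is at most $c_0|u|$ for $|u|\le r_0$. By (R1) we may also require that, for $\varepsilon\le r_0$, each event
$$\{V\in U_j,\ 0<yS\le c_0\varepsilon/2\}$$
has probability at least $c\varepsilon$. If the sample meets all these events, every $u$ with $\varepsilon\le|u|\le r_0$ misclassifies an example. The sample fails to meet them all with probability at most $Ce^{-cn\varepsilon}$.

The parameters outside $\{\theta(u):|u|<r_0\}$ form a compact set. By (R2) and continuity, it is covered by finitely many neighborhoods, each of which misclassifies a common set of inputs of positive probability. So it meets $W_n$ with probability at most $Ce^{-cn}$.

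Since always $\rho_n\le Cn$, the first claim follows. The argument with the sets $U_j$ applies to $K$ as well, with no remainder. □

The function $f$ is Lipschitz in $\theta$. Hence each of our rules errs only where $|S|\le C\rho_n/n$, and (2) gives $n\operatorname{err}\le C\rho_n$. By Lemma 4.2, $n\operatorname{err}$ is uniformly integrable.

By (R1), the measures $nP((nS,V)\in\cdot\,)$ converge vaguely to $ds\otimes\nu$. The point process $\{(nS_i,V_i)\}$ therefore converges in distribution to $\Pi$ [17, Proposition 3.21]. By (2), the variable $T_n=\sum_ie^{-n|S_i|}$ has bounded expectation.

Now use tightness and Skorokhod's representation theorem. Every subsequence has a further subsequence along which the samples and $\Pi$ can be placed on one probability space so that, almost surely:

- $\rho_n$ and $T_n$ stay bounded;
- in each window $|s|\le M$, with $M$ an integer, the points $(nS_i,V_i)$ converge after relabeling to those of $\Pi$.

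We call this a *coupling*. A statistic that converges in probability to a constant can be made to converge almost surely as well. To find the constant of a rule, it suffices to find the almost sure limit of $n\operatorname{err}$ under a coupling and take its expectation.

Let $Z_v=a\cdot v$, where $a$ is uniform on $K$. We write $E_K$ for expectation over $a$ with $K$ fixed.

**Lemma 4.3** *Write parameters as $\theta(t/n)$. Under a coupling the following hold almost surely.*

*(a) If $t_n\to t$, then $n\operatorname{err}(h_{\theta(t_n/n)})\to\|t\|$.*

*(b) Let $t_n$ minimize a criterion over the version space. Suppose the criteria converge uniformly on bounded sets to a continuous function with a unique minimizer $t$ on $K$. Then $t_n\to t$.*

*(c) Let the prior have a bounded density for which $\theta^*$ is a Lebesgue point with positive value. Then the posterior of $t$ converges in total variation to the uniform law on $K$. For the Bayes, Gibbs and centroid rules, $n\operatorname{err}$ converges respectively to*
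$$\int|\operatorname{med}Z_v|\,d\nu,\qquad E_K\|a\|,\qquad\|E_Ka\|,$$
*where the Gibbs error is averaged over its draw.*

Proof. By (1), $nf(\theta(t/n),X)=nS+t\cdot V+o(1)$, uniformly for bounded $t$. Up to this remainder, an error occurs when $nS$ lies between $0$ and $-t\cdot V$. That region has $ds\otimes\nu$ measure $\|t\|$, and its boundary is null. This proves (a).

The rescaled version spaces are uniformly bounded, and their finitely many relevant constraints converge uniformly to the $m_i$. So they eventually contain each compact subset of the interior of $K$, and all their limit points lie in $K$. As $K$ is the closure of its interior, (b) follows.

The rescaled prior density converges locally in $L^1$ to a positive constant, so the posterior converges as claimed. With (a) this handles the Gibbs rule. If $\bar t_n$ is the posterior mean of $t$, the centroid rule returns $\theta(\bar t_n/n)+O(n^{-2})$, and (a) applies again.

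For the Bayes rule, note that $\operatorname{med}Z_v$ is unique and Lipschitz in $v$. Fix $\eta>0$. The probability that $Z_v>\operatorname{med}Z_v-\eta/2$ exceeds $\frac12$ and is lower semicontinuous in $v$. Its minimum over a compact set of $v$ therefore exceeds $\frac12$.

Hence for large $n$ the prediction is positive wherever $nS+\operatorname{med}Z_V>\eta$. Likewise it is negative wherever $nS+\operatorname{med}Z_V<-\eta$. Conclude as in (a), letting $\eta\to0$. □

The family and the input distribution now enter only through $\nu$.

## 5 What determines the error of a rule?

Let $\Pi_a=\{(s_i+a\cdot v_i,v_i)\}$. This process has the same law as $\Pi$. If $a$ is interior to $K$, the labels are unchanged and the polytope of $\Pi_a$ is $K-a$.

**Lemma 5.1** *For measurable $G\ge0$ we have $E\,G(\Pi)=E\,E_K\,G(\Pi_a)$.*

Proof. The point $a$ is interior to $K(\Pi)$ exactly when $-a$ is interior to $K(\Pi_a)$, and the two volumes then agree. By Fubini's theorem and invariance, the right side equals
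$$\int E\,\frac{1\{-a\in K(\Pi_a)\}\,G(\Pi_a)}{|K(\Pi_a)|}\,da=\int E\,\frac{1\{-a\in K\}\,G(\Pi)}{|K|}\,da=E\,G(\Pi).\qquad□$$

Call $t(\Pi)\in K$ a *center* if $t(\Pi_a)=t(\Pi)-a$ for all $a$ interior to $K$. Lemma 5.1 gives, for every center,
$$E\|t(\Pi)\|=E\,L_K(t(\Pi)),\qquad\text{where }L_K(t)=E_K\|t-a\|=\int E_K|t\cdot v-Z_v|\,d\nu. \tag{3}$$
Applying Lemma 5.1 to the limits in Lemma 4.3(c) gives the following.

**Corollary 5.2** *The Bayes, centroid and Gibbs rules have constants*
$$\kappa_B=E\!\int\! E_K|Z_v-\operatorname{med}Z_v|\,d\nu,\qquad\kappa_C=E\!\int\! E_K|Z_v-E_KZ_v|\,d\nu,\qquad\kappa_G=E\!\int\! E_K|Z_v-Z_v'|\,d\nu,$$
*where $Z_v'$ is an independent copy of $Z_v$ given $K$.*

Let $F_v$ be the distribution function of $Z_v$, and let $H(q)=-q\log q-(1-q)\log(1-q)$, with natural logarithms. The next quantity is the same for every $\nu$.

**Lemma 5.3** $\displaystyle E\iint H(F_v(s))\,ds\,d\nu(v)=d.$

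Proof. Let Poisson points arrive in time $\lambda$ at rate $ds\otimes\nu$, and let $K_\lambda$ be the polytope at time $\lambda$. Rescaling $s$ shows that $K_\lambda$ has the law of $K/\lambda$. By Lemma 4.2 and the ball contained in $K$, the variable $\log|K|$ is integrable. Hence
$$E\log|K_1|-E\log|K_2|=d\log2 .$$

Let $q_K(s,v)$ be the fraction of the volume of $K$ that survives the addition of $(s,v)$. Put $J(K)=-\iint\log q_K\,ds\,d\nu$, so that $J(K/\lambda)=J(K)/\lambda$.

On $[1,2]$ the polytope changes by finitely many jumps. Summing them by the compensation formula for Poisson processes gives
$$d\log2=\int_1^2E\,J(K_\lambda)\,d\lambda=E\,J(K)\,\log 2 .$$

Finally, $J(K-a)$ is the integral, over the cuts $\{t\cdot v=s\}$, of minus the logarithm of the fraction of $K$ on the side containing $a$. Averaging over $a\in K$ turns the integrand into $H(F_v(s))$. Lemma 5.1 finishes the proof. □

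It remains to compare the integrands in Corollary 5.2 and Lemma 5.3. This is a question about one real random variable.

## 6 Bayes optimal classifiers

For $v\ne0$, the variable $Z_v$ has a log-concave density, by the Brunn–Minkowski inequality.

In the next two lemmas, $Z$ is any bounded random variable with a log-concave density $\phi$ and distribution function $F$. Put $\mathcal H=\int H(F(s))\,ds$. We use the profile $I=\phi\circ F^{-1}$ on $(0,1)$, as in [5]. It is positive and concave, since $I'=(\log\phi)'\circ F^{-1}$. For any $g$ vanishing at $0$ and $1$,
$$\int g(F(s))\,ds=\int_0^1\frac{g(q)}{I(q)}\,dq. \tag{4}$$

**Lemma 6.1** *We have $E|Z-\operatorname{med}Z|\ge0.392\,\mathcal H$ and $0.588\,\mathcal H\le E|Z-Z'|\le\frac23\mathcal H$, where $Z'$ is an independent copy of $Z$.*

Proof. The two deviations are given by (4) with $g(q)=\min(q,1-q)$ and $g(q)=2q(1-q)$.

In both cases $g/H$ is nondecreasing on $(0,\frac12]$. In the first case this follows from the concavity of $H$. In the second, $H(q)/(q(1-q))=\psi(q)+\psi(1-q)$, where
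$$\psi(q)=\frac{-\log q}{1-q}=\int_0^1\frac{dr}{q+r(1-q)}$$
is convex.

Let $w(q)=1/I(q)+1/I(1-q)$. This function is convex and symmetric about $\frac12$, so it is nonincreasing on $(0,\frac12]$. Since $I$ is concave and positive, $q\,w(q)$ is nondecreasing.

The ratio $\int g(F)/\mathcal H$ is the average of $g/H$ on $(0,\frac12]$ with weight $Hw$. Multiplying a weight by a nonincreasing function lowers the average of a nondecreasing function, and multiplying by a nondecreasing one raises it. Since $Hw=(H/q)(qw)$, we obtain
$$\frac{\int_0^{1/2}g(q)/q\,dq}{\int_0^{1/2}H(q)/q\,dq}\ \le\ \frac{\int g(F)}{\mathcal H}\ \le\ \frac{\int_0^{1/2}g}{\int_0^{1/2}H}.$$

The denominator on the left is $\log2+\pi^2/12-\frac12\log^22<1.2754$. The numerators on the left are $\frac12$ and $\frac34$. For the second $g$, the right side is $\frac16/\frac14=\frac23$. □

The upper bound for the centroid is more delicate, because it holds with equality for the uniform law.

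**Lemma 6.2** *We have $E|Z-EZ|\le\frac12\mathcal H$.*

Proof. Let $r=F(EZ)$ and $G_r(q)=\min\{q(1-r),\,r(1-q)\}$. The integrals $\int_{-\infty}^{EZ}F$ and $\int_{EZ}^\infty(1-F)$ both equal $\frac12E|Z-EZ|$. Hence $E|Z-EZ|=2\int G_r/I$. We must show that
$$\int_0^1k/I\ge0,\qquad\text{where }k=H-4G_r .$$

*Reduction to an affine profile.* On $(0,r]$ the function $k(q)/q$ decreases from $+\infty$. On $[r,1)$ the function $k(q)/(1-q)$ increases to $+\infty$. So either $k\ge0$ and we are done, or $\{k<0\}$ is an interval $(q_1,q_2)$ with $0<q_1<q_2<1$.

Let $\ell$ be the affine function that agrees with $I$ at $q_1$ and $q_2$. By concavity, $0<\ell\le I$ on this interval and $\ell\ge I$ outside it. Thus $k/I\ge k/\ell$ everywhere.

After scaling, $\ell(q)=1+\varepsilon(2q-1)$ with $|\varepsilon|\le1$. We prove $4\int G_r/\ell\le\int H/\ell$ for every $r\in[0,1]$. By symmetry and continuity we may assume $0<\varepsilon<1$. Put $x=\varepsilon^2$.

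*The two integrals.* As a function of $r$, the integral $\int G_r/\ell$ vanishes at $0$ and $1$ and has second derivative $-1/\ell(r)$. Hence
$$4x\int G_r/\ell=\alpha+\beta\,\ell(r)-\ell(r)\log\ell(r),$$
where $\alpha+\beta z$ is the chord of $z\log z$ over $[1-\varepsilon,1+\varepsilon]$. Maximizing over the value of $\ell(r)$ bounds this by $\alpha+e^{\beta-1}$. Direct expansion gives
$$\alpha=-\frac{(1-x)\operatorname{artanh}\varepsilon}{\varepsilon}=-1+\sum_{j\ge1}\frac{2x^j}{4j^2-1},\qquad\beta-1=-\sum_{j\ge1}\frac{x^j}{2j(2j+1)} .$$

For the other integral, expand $1/\ell$ in powers of $z=2q-1$. The derivative of $H((1+z)/2)$ is $-\operatorname{artanh}z$. Two integrations by parts then give
$$x\int H/\ell=\sum_{j\ge1}\frac{O_j\,x^j}{2j(2j-1)},\qquad O_j=1+\frac13+\dots+\frac1{2j-1}.$$
It therefore suffices to show that
$$\sum_{j\ge1}b_jx^j\le1-e^{\beta-1},\qquad b_j=\frac2{4j^2-1}-\frac{O_j}{2j(2j-1)}. \tag{5}$$

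*The comparison.* We have $b_1=\frac16$ and $b_2=\frac1{45}$. The coefficients $b_3,b_4,b_5$ are positive and less than $0.0061$, $0.0019$ and $0.0004$ respectively.

For $j\ge6$ we have $O_j>4j/(2j+1)$, because $O_6>1.87$, $O_7>1.95$ and $O_8>2$. So these $b_j$ are negative. The left side of (5) is thus at most $x/6+0.032\,x^2$.

Put $\omega=x/6+x^2/20+x^3/42$, which is at most $1-\beta$. The function $\frac12(\omega/x)^2$ is convex on $[0,1]$, equals $\frac1{72}$ at $0$, and is less than $\frac1{72}+\frac1{42}$ at $1$. Hence $\omega^2/2\le x^2/72+x^3/42$, and
$$1-e^{\beta-1}\ge\omega-\frac{\omega^2}2\ge\frac x6+\Big(\frac1{20}-\frac1{72}\Big)x^2\ge\frac x6+0.036\,x^2 .$$
This proves (5). □

These lemmas yield our first main theorem.

**Theorem 6.3** *Consider any smooth $d$-parameter family with noiseless labels.*

*(a) At every regular target, the Bayes, centroid and Gibbs rules have constants satisfying*
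$$0.392\,d\ \le\ \kappa_B\ \le\ \kappa_C\ \le\ \frac d2,\qquad\qquad0.588\,d\ \le\ \kappa_G\ \le\ \frac{2d}3 .$$

*(b) Take any learning rule, even one that knows the input distribution and outputs arbitrary classifiers. There is no measurable set of regular targets, of positive volume, on which $\limsup_n n\,E\operatorname{err}<\kappa_B$.*

Proof. Apply Lemmas 6.1 and 6.2 to each $Z_v$ with $v\neq0$; the value $v=0$ contributes nothing. Then integrate, using Corollary 5.2 and Lemma 5.3. The inequality $\kappa_B\le\kappa_C$ holds because the median minimizes the mean absolute deviation. This proves (a).

Suppose (b) fails. Then there are $\delta>0$, an integer $N$, and a set $A$ of regular targets of positive volume, such that $nE\operatorname{err}\le\kappa_B-\delta$ on $A$ for all $n\ge N$.

The Bayes optimal classifier for the uniform prior on $A$ minimizes the average over $A$ of $E\operatorname{err}$. So for $n\ge N$, its average of $nE\operatorname{err}$ is also at most the average of $\kappa_B-\delta$.

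Almost every point of $A$ is a density point of $A$. At such a point, Lemma 4.3(c) shows that this classifier has constant $\kappa_B$. Fatou's lemma gives a contradiction. □

Thus the number of parameters determines the optimal constant to within a factor of $1.28$. By Lemma 2.4, for hyperplanes this needs no smoothness of the input density.

## 7 Maximal margin hyperplanes

From now on the classifiers are hyperplanes in $\mathbb R^d$ with $d\ge2$, and the target is typical. Since $\nu$ vanishes on proper subspaces, almost surely any $d$ of the $v_i$ are linearly independent.

**Lemma 7.1** *Fix $\tau>0$. Almost surely, each of the functions*
$$-\min_im_i(t),\qquad\sum_i\Phi(-m_i(t)/\tau),\qquad L_K(t)$$
*has a unique minimizer on $K$. Call them $t_M$, $t_\tau$ and $t_F$. The maximal margin hyperplane, the plug-in hyperplane with $\sigma=\tau/n$, and the best-fit hyperplane have constants*
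$$\kappa_M=E\,L_K(t_M),\qquad\kappa_\tau=E\,L_K(t_\tau),\qquad\kappa_F=E\,L_K(t_F).$$
*At $t_M$, at least $d+1$ of the $m_i$ attain the minimum.*

Proof. Once they are unique, the three minimizers are centers. By Lemma 4.3(a), (b) and equation (3), we need only check uniqueness and the convergence of the criteria.

*Maximal margin.* The rescaled margin converges to $\min_im_i$ uniformly on bounded sets. Maximizing this is a linear program with positive value.

An optimal dual solution has $\alpha_i\ge0$, $\sum\alpha_i=1$ and $\sum\alpha_i\operatorname{sign}(s_i)v_i=0$. By linear independence its support has at least $d+1$ elements, and their vectors span $\mathbb R^d$. These constraints are tight at every maximizer, so the maximizer is unique.

*Plug-in.* Each term of the criterion converges. For bounded $t$, the terms with $n|S_i|>M$ sum to at most
$$T_n\sup_{s>M}e^s\,\Phi(-(s-C)/\tau).$$
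This tends to zero as $M\to\infty$, uniformly in $n$. The limit is strictly convex on $K$, because $\Phi(-m)$ is strictly convex for $m\ge0$ and the $v_i$ span $\mathbb R^d$.

*Best fit.* Let $\hat P$ be the law with density $\hat p$, and let $\sigma=n^{-1/3}$. Up to an additive constant, the criterion is the posterior average over $a$ of
$$D_n(t,a)=\hat P\big(h_{\theta(t/n)}\ne h_{\theta(a/n)}\big).$$
The two hyperplanes disagree when $s$ lies between $-t\cdot(1,z)/n$ and $-a\cdot(1,z)/n$.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Integrate each Gaussian kernel first in $s$ and then in $z$. Uniformly for bounded $t$ and $a$, this gives
$$nD_n(t,a)=\frac1n\sum_i\varphi_\sigma(S_i)\big(|(t-a)\cdot V_i|+O(\sigma)\big)+O\Big(\frac1{n\sigma^2}\Big).$$

A centered Gaussian density is a mixture of uniform densities on symmetric intervals. By (R1) and (2), the mean of $n^{-1}\sum_i\varphi_\sigma(S_i)g(V_i)$ therefore tends to $\int g\,d\nu$ for each continuous $g$. Its variance is $O(1/(n\sigma))$.

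The case $g=1$ bounds the Lipschitz constant of the main term in $t-a$. So $nD_n(t,a)\to\|t-a\|$ in probability, uniformly on bounded sets. By Lemma 4.3(c), the rescaled criterion converges to $L_K$.

Finally, $z\mapsto E_K|z-Z_v|$ is strictly convex on the range of $Z_v$. Two distinct points $t,t'$ of $K$ have $t\cdot v\neq t'\cdot v$ for $\nu$-almost every $v$. Hence $L_K$ is strictly convex on $K$. □

The best-fit hyperplane minimizes the very quantity whose mean is the error constant. The question is whether the maximal margin hyperplane can always agree with it.

**Lemma 7.2** *We have $P(t_M\ne t_F)>0$.*

Proof. Suppose that $t_M=t_F$ almost surely. Write $t=t_M$ and $\gamma=\min_im_i(t)>0$. Let $g$ be the gradient of $\|\cdot\|$, which exists almost everywhere. Since $t$ is interior to $K$ and minimizes $L_K$,
$$\int_Kg(t-a)\,da=0. \tag{6}$$

By the Mecke formula [14, Theorem 4.1], a property that holds almost surely for $\Pi$ also holds almost surely for $\Pi\cup\{(s,v)\}$, for $ds\otimes\nu$-almost every $(s,v)$.

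Let $m$ be the constraint of such an added point, and suppose $m(t)>\gamma$. Then $t_M$ does not move. Subtracting the two instances of (6) gives
$$\int_{K\cap\{m<0\}}g(t-a)\,da=0. \tag{7}$$
We find a set of $(s,v)$ of positive measure for which this is false.

Let $D=\{z:|z\cdot v|\le1\text{ for all }v\in\operatorname{supp}\nu\}$. Then $t+\gamma D\subseteq K$. If equality held, $D$ would be a polytope, and the facet normals of $K$ would lie on finitely many lines that do not depend on $\Pi$. This has probability zero, since $d\ge2$ and $\nu$ vanishes on lines.

So $K$ contains a point outside $t+\gamma D$. Hence, for a set of $v$ of positive $\nu$-measure, there is a sign $y$ with
$$\max_{a\in K}\,y\,(t-a)\cdot v>\gamma .$$
For almost every such $v$ the maximizer $a_0$ is unique, since otherwise $v$ is orthogonal to an edge of $K$. Also $y\,a_0\cdot v<0$, because $0$ is interior to $K$.

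For small $\eta>0$, define $s$ by $ys=-y\,a_0\cdot v-\eta$. Then $\operatorname{sign}s=y$ and $m(a)=y(a-a_0)\cdot v-\eta$. In particular $m(t)>\gamma$.

The cap $K\cap\{m<0\}$ has positive volume, and it shrinks to the point $a_0\ne t$ as $\eta\to0$. For small $\eta$, almost every $a$ in the cap satisfies
$$g(t-a)\cdot(t-a_0)\ge\|t-a\|-\|a-a_0\|>0 .$$
This contradicts (7). □

We can now prove our second main theorem.

**Theorem 7.3** *Let $d\ge2$, let the inputs have any density with bounded support in $\mathbb R^d$, and let the labels be noiseless. For every typical target, and hence for almost every hyperplane that cuts the density,*
$$0.392\,d\le\kappa_B\le\kappa_F\le\kappa_C\le\frac d2\qquad\text{and}\qquad\kappa_F<\kappa_M .$$

Proof. The point $t_F$ is the unique minimizer of $L_K$ on $K$. Comparing it with the centroid gives $\kappa_F\le\kappa_C$. Comparing it with $t_M$ gives $\kappa_F<\kappa_M$, by Lemma 7.2.

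Each integrand in (3) is at least the mean deviation of $Z_v$ about its median, so $\kappa_B\le\kappa_F$. The outer bounds follow from Lemma 2.4 and Theorem 6.3. □

The classical bound [20] gives $\kappa_M\le d+1$, so the loss from maximizing the margin is bounded. The next theorem shows that it can be large, and that a positive smoothing parameter can remove almost all of it.

**Theorem 7.4** *For every $d\ge2$ and $\delta>0$ there are a density with bounded support in $\mathbb R^d$, a typical target, and a number $\tau>0$ such that*
$$\kappa_M\ge d-\tfrac12-\delta,\qquad\qquad\tfrac d2-\delta\le\kappa_B\le\kappa_\tau\le\tfrac d2+\delta .$$
*The constants $\kappa_B$ and $\kappa_M$ are the same at all nearby targets. In particular, the constant $\frac12$ in Theorem 6.3 cannot be lowered.*

Proof. Take affinely independent points $z_1,\dots,z_d\in\mathbb R^{d-1}$. Let $q_j$ be the uniform density on the ball of radius $\eta$ about $z_j$. Put $\lambda_1=\Lambda$ and $\lambda_j=1$ for $j\ge2$. Define
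$$p(s,z)=\sum_j\lambda_jq_j(z)\quad\text{for }|s|\le\frac1{2\sum_j\lambda_j},$$
and $p=0$ elsewhere. The target is $s=0$.

A nearby hyperplane is also typical, and its slice of $p$ is a multiple of an affine image of this one. The constants $\kappa_B$ and $\kappa_M$ do not change when $\nu$ is multiplied by a constant or mapped by an invertible linear map. This proves the claim about nearby targets. The inequality $\kappa_B\le\kappa_\tau$ follows from (3) as before.

*The limit $\eta\to0$.* Realize all the processes $\Pi$ together by writing $v_i=(1,z_{j(i)}+\eta\zeta_i)$, with $\zeta_i$ uniform in the unit ball. Use the coordinates $t_j=t\cdot(1,z_j)$. At $\eta=0$,
$$K=\prod_j[-A_j,B_j],\qquad\|t\|=\sum_j\lambda_j|t_j|,$$
where the $A_j$ and $B_j$ are independent exponential variables of rate $\lambda_j$.

As $\eta\to0$, the polytopes converge to this box, and the functions $L_K$ converge uniformly on bounded sets. For $t\in K$ we have $|t_j|\le\max(A_j,B_j)+C\eta\max_k|t_k|$. For small $\eta$ the polytopes therefore lie in a cube of integrable size, and dominated convergence applies. In particular,
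$$\kappa_B\to\sum_j\lambda_j\,\frac{E(A_j+B_j)}4=\frac d2 .$$

*The maximal margin hyperplane.* Let $\mathcal E$ be the event that the first side of the box is strictly the shortest, and put $\gamma=(A_1+B_1)/2$. On $\mathcal E$, the maximal margin at $\eta=0$ is $\gamma$. By Lemma 7.1, every limit point of $t_M$ attains this margin and has at least $d+1$ tight constraints.

The first coordinate supplies two tight constraints, and every other coordinate supplies at most one. So each other coordinate supplies exactly one. Thus $t_1$ is the midpoint of its side, while each other $t_j$ lies at distance $\gamma$ from an end of its side. By Fatou's lemma,
$$\liminf_{\eta\to0}\kappa_M\ge E\Big[1_{\mathcal E}\Big(\Lambda\frac{A_1+B_1}4+\sum_{j\ge2}\Big(\frac{A_j+B_j}2-\gamma\Big)\Big)\Big].$$
As $\Lambda\to\infty$, the right side tends to $\frac12+(d-1)$.

*The plug-in hyperplane.* For fixed $\tau$, the criterion converges uniformly on bounded sets as $\eta\to0$. The limit is strictly convex on the box, so $t_\tau$ converges to its minimizer.

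This limit is a sum $\sum_jQ_j(t_j)$ of convex functions of one coordinate each. For $t_j\in[-A_j,B_j]$, the Gaussian tail estimate gives
$$2\tau^2\log Q_j(t_j)\to-\min(t_j+A_j,\ B_j-t_j)^2\quad\text{as }\tau\to0 .$$
By convexity, the minimizer of each $Q_j$ tends to the midpoint of its side. Hence $\lim_{\tau\to0}\lim_{\eta\to0}\kappa_\tau=d/2$.

Now choose $\Lambda$ large, then $\tau$ small, and then $\eta$ small. □

In this example one dense cluster fixes the margin. To widen that margin very slightly, the maximal margin hyperplane moves almost to the edge of the version space in the other $d-1$ directions. Smoothing lets the other clusters keep it centered.

## 8 Conclusions and Future Work

On regular noiseless problems, the optimal asymptotic error lies between $0.392\,d/n$ and $d/(2n)$, whatever the smooth family and the input distribution. For hyperplanes with $d\ge2$, the maximal margin rule does not attain the optimum at any typical target of any density with bounded support. Tong and Koller's plan of fitting a hyperplane to a Bayes classifier gives a strictly better rule, when the class probabilities come from the posterior and Parzen windows estimate the input density.

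Three questions remain open.

- We do not know the best lower constant. The prediction of [15] suggests that it is at most about $0.44$.
- Our limits are not uniform over densities. We do not know whether the bound $d/(2n)$ has a finite-sample form under the uniform prior.
- The best-fit hyperplane improves on the maximal margin hyperplane throughout the setting of Theorem 7.3. For the simpler plug-in hyperplane, we have proved an improvement only for the densities of Theorem 7.4. It may be that some positive smoothing parameter helps for every density.
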